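\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{Static output feedback exponential stabilization of uncertain rational systems with input saturation: lossless conditions and fixed-parameter tractable design}
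\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves Lima, Madeira, Viana and Oliveira gave sufficient dissipativity conditions for static output feedback stabilization of saturated rational systems with time-varying parameters, with an ellipsoid as the estimate of the region of attraction. This paper gives a sequence of conditions that is necessary and sufficient for robust local exponential stabilization of the same class. It certifies every such gain, together with every compact subset of the true region of uniform attraction inside the state constraints. The linear matrix inequalities (LMIs) are only one row larger than the original ones, and the single nonconvex constraint is unchanged. Let $\beta$ bound the numbers of scheduling variables and inputs, the norms of the data and of the gain, and the inverse margins. The number of LMIs needed is then linear in the number of state constraints and otherwise depends on $\beta$ alone, whatever the state dimension. If $\beta$ also bounds the number of outputs, a gain that attracts a prescribed ellipsoid is found in polynomial time for fixed $\beta$, whenever one exists with those margins. The bound is doubly exponential in a power of $\beta$.
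\end{abstract}

\section{Introduction}

A saturated nonlinear loop is usually stable only in a region, so a design method must deliver both a gain and a set of initial states. Such a method can be conservative in two ways: it may miss stabilizing gains, and it may miss states that a given gain attracts. Known ways of removing the second loss have a cost that grows quickly with the state dimension $n$.

For rational plants with saturation, LMI conditions based on a differential algebraic representation (DAR) were obtained for analysis in \cite{coutinho} and for robust state feedback in \cite{azizi}. Static output feedback (SOF) was treated for polynomial plants in \cite{jenna}, and for uncertain rational plants by Alves Lima, Madeira, Viana and Oliveira \cite{source}. Theorem~1 of \cite{source} consists of LMIs at the vertices of a polytope and one nonconvex constraint on the supply rate, which goes back to \cite{peaucelle,madeira}. It uses one quadratic storage function and a generalized sector condition, and it is only sufficient. Richer Lyapunov functions for discrete-time DARs \cite{reis} and polynomial constraints on the saturation \cite{junnarkar} have since been used to reduce conservatism in related problems.

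Lossless results exist for the analysis of a given closed loop. Zubov's equation characterizes the robust region of attraction under state constraints \cite{grune}, but solving it on a grid has a cost exponential in $n$. The sum-of-squares programs of \cite{xue,jones} give inner estimates that converge in volume, under suitable assumptions, for exponentially stable polynomial systems. At degree $2D$ their Gram matrices have order at least $\binom{n+D}{D}$, so the exponent of $n$ grows with the accuracy. Maxima of quadratic forms give nonconservative bilinear conditions for linear differential inclusions \cite{hublanchini} and sufficient ones for saturated linear systems \cite{huteel}. For discrete-time switched linear systems, quadratic forms indexed by words give lossless LMIs of fixed order \cite{lee,ahmadi}.

This paper removes both losses from the theorem of \cite{source}, for its whole class of plants, without letting the exponent of $n$ grow. Theorem~\ref{thm:suff} gives vertex LMIs for a storage function that is a maximum of indefinite, nonhomogeneous quadratic functions. The main result, Theorem~\ref{thm:nec}, shows that an explicit sequence of these LMIs recovers every robustly exponentially stabilizing gain and exhausts its region of uniform attraction. For fixed bounds on the data, the margins and the numbers of scheduling variables, inputs and state constraints, the number of LMIs does not depend on $n$. When the number of outputs is bounded too, Theorem~\ref{thm:design} turns this into a global design procedure that runs in polynomial time. We are not aware of earlier lossless conditions for this class, or of an earlier bound of this kind for its regions of attraction.

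Several ingredients are borrowed. The coupling between the quadratic pieces is that of \cite{huteel,hublanchini}, the indexing by words is that of \cite{lee,ahmadi}, and the discounting is Zubov's \cite{grune}. Writing a value function as a maximum of linear-quadratic costs, and replacing a nonlinearity by frozen values with a quadratic penalty, are ideas from McEneaney's max-plus method \cite{mceneaney}. The work here is to obtain from them a finite certificate that holds exactly, both at the origin and under saturation, with constants free of $n$. These constants are very large, and no practical efficiency is claimed.

Section~\ref{sec:pb} states the problem and Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:ex} gives three analytic examples, and Section~\ref{sec:con} concludes.

\textbf{Notation.} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $(x,u)$ is a stacked vector. A \emph{quadratic function} is $q(x)=(x,1)^\T P(x,1)$ with $P$ symmetric. The statement ``$q(x)\le0$ for all $x$'' is the LMI $P\preceq0$, and LMIs are written in this form. Likewise, $\|P\|\le a$ if and only if $|q(x)|\le a(1+|x|^2)$ for all $x$.

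\section{Problem formulation}\label{sec:pb}

\subsection{System description}
The closed loop is
\begin{equation}\label{eq:sys}
\dot x=f(x,\delta)+g(x,\delta)u,\qquad y=h(x,\delta),\qquad u=\sat(v),\qquad v=Ky,
\end{equation}
with $x\in\reals^n$, $u\in\reals^m$, $y\in\reals^p$ and $f,g,h$ rational. The map $\sat$ projects each $v_i$ onto $[-\bar u_i,\bar u_i]$. The parameter $\delta(\cdot)$ is any measurable function with values in a polytope $\cD\subset\reals^l$. The state is required to stay in
\[
\cX=\{x: a_i^\T x\le1,\ i=1,\dots,n_e\}.
\]

\subsection{Differential algebraic representation}
The plant is given on $\cX\times\cD$ by the DAR
\begin{equation}\label{eq:dar}
\dot x=A_1x+A_2\pi+A_3u,\qquad 0=\Upsilon_1x+\Upsilon_2\pi+\Upsilon_3u,\qquad y=C_1x+C_2\pi,
\end{equation}
where $\pi\in\reals^{n_\pi}$ and $C_1,C_2$ are constant. The matrices $A_i,\Upsilon_i$ are affine in the \emph{scheduling variables} $(z,\delta)$, where $z=Ex\in\reals^r$. Throughout, $\cZ=E\cX$ is bounded, and on $\cZ\times\cD$ the matrix $\Upsilon_2$ is invertible and $C_2\Upsilon_2^{-1}\Upsilon_3=0$. The last identity says that $y$ does not depend on $u$, as in \eqref{eq:sys}. The choice $E=I$ gives the class of \cite{source}. Eliminating $\pi$ yields $\dot x=A(z,\delta)x+B(z,\delta)u$ and $y=C(z,\delta)x$, with
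\[
A=A_1-A_2\Upsilon_2^{-1}\Upsilon_1,\qquad B=A_3-A_2\Upsilon_2^{-1}\Upsilon_3,\qquad C=C_1-C_2\Upsilon_2^{-1}\Upsilon_1 .
\]

\subsection{Problem statement}
\begin{defin}
For $\beta\ge2$, let $\cR_K^\beta$ be the set of $x_0$ with $|x_0|\le\beta$ such that, for every $\delta(\cdot)$, the solution of \eqref{eq:sys} from $x_0$ exists for all $t\ge0$ and satisfies
\[
|x(t)|\le\beta e^{-t/\beta}|x_0|,\qquad a_i^\T x(t)\le1-1/\beta\quad(i=1,\dots,n_e).
\]
These sets increase with $\beta$. The gain $K$ is \emph{stabilizing} if one of them is a neighborhood of the origin. Its \emph{region of attraction} is $\cR_K=\bigcup_\beta\cR_K^\beta$.
\end{defin}

Thus ``stabilizing'' means robustly locally exponentially stabilizing. For such a gain, $\cR_K$ consists of the states whose solutions tend to zero and stay away from the boundary of $\cX$, uniformly in $\delta(\cdot)$. This is the domain of uniform attraction studied in \cite{grune,xue}.

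\begin{defin}
The plant is \emph{$\beta$-bounded} if the following hold:
\begin{itemize}
\item $d:=r+l+m\le\beta$, $1/\beta\le\bar u_i\le\beta$, and $|(z,\delta)|\le\beta$ on $\cZ\times\cD$;
\item $a_i,E,C_1,C_2$ have norm at most $\beta$, and so do $A_i,\Upsilon_i,\Upsilon_2^{-1}$ on $\cZ\times\cD$;
\item the affine maps $A_i,\Upsilon_i$ are $\beta$-Lipschitz.
\end{itemize}
A gain is \emph{$\beta$-stabilizing} if $\|K\|\le\beta$ and $\cR_K^\beta$ contains the ball $|x|\le1/\beta$.
\end{defin}

Every plant and every stabilizing gain have these properties for all large $\beta$. Neither property restricts $n$, $n_\pi$, $p$ or $n_e$.

\begin{problem}\label{prob}
Find conditions that produce a gain $K$ and an invariant set $\Omega\subset\cR_K$, and that exclude no stabilizing gain and no compact subset of $\cR_K$. Use them to maximize, over all gains, the certified multiple of a reference ellipsoid.
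\end{problem}

\section{Theoretical preliminaries}\label{sec:pre}

\subsection{Dissipativity}
The supply rate is $\cS(y,v)=y^\T Qy+2y^\T Sv+v^\T Rv$, with $Q$ and $R$ symmetric. It is nonpositive along $v=Ky$ exactly when
\begin{equation}\label{eq:gain}
Q+SK+K^\T S^\T+K^\T RK\preceq0 .
\end{equation}
For $R\succ0$ and $K=-R^{-1}S^\T$, this reads $Q\preceq SR^{-1}S^\T$. Up to strictness, that is the nonconvex constraint of \cite{source}. For a given $K$, \eqref{eq:gain} is an LMI.

\subsection{A compact description of the saturation}
Writing $\sat(v_i)=\gamma_iv_i$ with $\gamma_i\in[0,1]$ is classical \cite{tarbouriech}. We record the input level along with this factor. Let
\[
\cG_i=\big([-\bar u_i,\bar u_i]\times\{1\}\big)\cup\big(\{-\bar u_i,\bar u_i\}\times[0,1]\big),
\]
and let $\cG$ be the set of $(\nu,\gamma)\in\reals^{2m}$ with $(\nu_i,\gamma_i)\in\cG_i$ for all $i$. It is a union of $3^m$ boxes of dimension $m$.

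\begin{lem}\label{lem:sat}
For each $v\in\reals^m$ there is $\gamma$ with $(\sat(v),\gamma)\in\cG$ and $\sat(v)=\diag(\gamma)v$. Moreover, for all $(\nu,\gamma)\in\cG$ and all $v$,
\[
|\diag(\gamma)v-\sat(v)|\le|\diag(\gamma)v-\nu| .
\]
\end{lem}
\begin{proof}
It suffices to treat $m=1$. For the first claim take $\gamma=\sat(v)/v$, or $\gamma=1$ if $v=0$. The second claim holds for $\gamma=1$ because $\sat$ is a nearest-point projection. Otherwise, by symmetry, let $\nu=\bar u$. If $v\ge\bar u$, the two sides are equal. If $0\le v<\bar u$, then $\gamma v\le\sat(v)\le\nu$. If $v<0$, the left side is at most $|\gamma v|+\bar u$, which is the right side.
\end{proof}

\subsection{Frozen systems}
Let $\Theta=\cZ\times\cD\times\cG$. For $\theta=(z,\delta,\nu,\gamma)$ write $\zeta(\theta)=(z,\nu)$. For $\theta\in\Theta$ define
\[
\cA(\theta)=A+B\diag(\gamma)KC,\qquad
\cH(\theta)=\begin{bmatrix}E\\ \diag(\gamma)KC\end{bmatrix},\qquad
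\varphi(\theta,x)=|\cH(\theta)x-\zeta(\theta)|^2,
\]
with $A,B,C$ evaluated at $(z,\delta)$. The mismatch $\varphi$ measures how far the frozen value $\theta$ is from being consistent with the state $x$.

\begin{lem}\label{lem:frozen}
Let the plant be $\beta$-bounded and let $K$ be $\beta$-stabilizing. There is $L\ge\beta$, bounded by an absolute power of $\beta$, such that $\|\cA\|,\|\cH\|,|\zeta|\le L$ on $\Theta$ and the following hold. Let $\theta(\cdot)$ be piecewise constant with values in $\Theta$, and let $\dot\xi=\cA(\theta(t))\xi$.
\begin{enumerate}
\item[(a)] For $t\ge s\ge0$,
\[
|\xi(t)|\le\beta|\xi(s)|\exp\int_s^t\big(L|\zeta(\theta(t'))|-1/\beta\big)\,dt' .
\]
\item[(b)] If $\xi(0)\in\cR_K^\beta$, and $x(\cdot)$ solves \eqref{eq:sys} from $\xi(0)$ with the $\delta$-component of $\theta(\cdot)$ as parameter, then
\[
|\xi(t)-x(t)|^2\le L^2te^{2Lt}\int_0^t\varphi(\theta(s),\xi(s))\,ds .
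\]
\end{enumerate}
\end{lem}
\begin{proof}
All constants in this proof are bounded by absolute powers of $\beta$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ shows that $A,B,C$ are bounded and Lipschitz on $\cZ\times\cD$ with such constants. The bounds on $\cA,\cH,\zeta$ follow.

(a) Let $\cA_0(\delta)=A(0,\delta)+B(0,\delta)KC(0,\delta)$. For $|x_0|=1$ and small $\epsilon>0$, the solution $x^\epsilon$ of \eqref{eq:sys} from $\epsilon x_0$ satisfies $|x^\epsilon(t)|\le\epsilon\beta e^{-t/\beta}$ and never saturates. It therefore solves a linear equation whose matrix tends uniformly to $\cA_0(\delta(t))$ as $\epsilon\to0$. Passing to the limit in $x^\epsilon/\epsilon$ and shifting time, the transition matrix of $\cA_0(\delta(\cdot))$ from $s$ to $t$ has norm at most $\beta e^{-(t-s)/\beta}$.

On $\cG$, $\gamma_i\ne1$ forces $|\nu_i|\ge1/\beta$, so $\|I-\diag(\gamma)\|\le\beta|\nu|$. Hence $\|\cA(\theta)-\cA_0(\delta)\|\le L_1|\zeta(\theta)|$ for a constant $L_1$. Variation of constants and Gr\"onwall's inequality give (a) for any $L\ge\beta L_1$.

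(b) Put $\Delta=\xi-x$, $\hat v=KC(z,\delta)\xi$ and $\hat u=\diag(\gamma)\hat v$, where $z,\delta,\gamma$ are components of $\theta(t)$. Let $v$ and $u=\sat(v)$ be the signals along $x(\cdot)$. We have $|z-Ex|\le\sqrt\varphi+\beta|\Delta|$. Lemma~\ref{lem:sat} gives $|\hat u-u|\le\sqrt\varphi+|\hat v-v|$. Furthermore,
\begin{align*}
\hat v-v&=KC(z,\delta)\Delta+K\big(C(z,\delta)-C(Ex,\delta)\big)x,\\
\dot\Delta&=A(z,\delta)\Delta+\big(A(z,\delta)-A(Ex,\delta)\big)x+B(z,\delta)(\hat u-u)+\big(B(z,\delta)-B(Ex,\delta)\big)u .
\end{align*}
Since $Ex\in\cZ$ and $|x|,|u|\le\beta^2$, it follows that $|\dot\Delta|\le L(|\Delta|+\sqrt\varphi)$. The Gr\"onwall and Cauchy--Schwarz inequalities give (b).
\end{proof}

\section{Main results}\label{sec:main}

The conditions are written for a \emph{scheme}, which is fixed before any inequality is solved. It consists of:
\begin{itemize}
\item a finite family $\cC$ of polytopes (\emph{cells}) covering $\Theta$;
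\item for each cell $c$, a number $\mu_c\ge0$ and a ball with center $\zeta_c$ and radius $\rho_c$ that contains $\zeta(c)$;
\item a finite set $\cJ$ of \emph{nodes}, marked nodes $j_*,j_1,\dots,j_{n_e}$, and a map $\sigma:\cJ\times\cC\to\cJ$;
\item two numbers $\alpha,\tau>0$.
\end{itemize}
Let $\eta=(x,\pi,v,u,1)$. For quadratic functions $q_j$ and scalars $\lambda_{jc}$, define
\begin{align*}
F_{jc}(\theta,\eta)={}&\nabla q_j(x)^\T(A_1x+A_2\pi+A_3u)+2\alpha q_j(x)+\mu_c\big(1-q_j(x)\big)\\
&+\frac{q_j(x)-q_{\sigma(j,c)}(x)}{\tau}-\lambda_{jc}|(Ex,u)-\zeta_c|^2,\\
\Gamma(\theta)={}&\begin{bmatrix}\Upsilon_1&\Upsilon_2&0&\Upsilon_3&0\\0&0&-\diag(\gamma)&I&0\end{bmatrix}.
\end{align*}
The DAR matrices are evaluated at the components $(z,\delta)$ of $\theta$, so both expressions are affine in $\theta$.

\begin{thm}\label{thm:suff}
Fix a scheme. Suppose that quadratic functions $q_j$, matrices $Q,S,R,\Xi_{jc}$, and scalars $\lambda_{jc}\ge0$ and $\varepsilon,\chi,\varpi_i>0$ satisfy the LMIs
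\begin{gather}
F_{jc}(\theta,\eta)+\lambda_{jc}\rho_c^2+2\eta^\T\Xi_{jc}\Gamma(\theta)\eta\le\cS(C_1x+C_2\pi,v),\label{eq:main}\\
\varepsilon|x|^2\le q_{j_*}(x),\qquad q_j(x)\le\chi|x|^2,\label{eq:bounds}\\
q_{j_i}(x)\ge1+\varpi_i(a_i^\T x-1),\label{eq:faces}
\end{gather}
for all $j\in\cJ$, $c\in\cC$, vertices $\theta$ of $c$, and $i=1,\dots,n_e$. Let $V=\max_jq_j$ and $\Omega=\{x:V(x)<1\}$. Then every $K$ satisfying \eqref{eq:gain} is stabilizing, and $\Omega$ is positively invariant. For each $\vartheta<1$, the set $\{V\le\vartheta\}$ lies in some $\cR_K^\beta$. In particular, $\Omega\subset\cR_K$.
\end{thm}
\begin{proof}
By \eqref{eq:bounds} and \eqref{eq:faces}, $\Omega$ is a bounded open neighborhood of the origin inside the interior of $\cX$. Consider a solution while it remains in $\Omega$. The functions $V(x(t))$ and $q_j(x(t))$ are absolutely continuous, so at almost every $t$ they are all differentiable and \eqref{eq:dar} holds. Fix such a $t$ and a node $j$ with $q_j(x(t))=V(x(t))$. Since $V-q_j\ge0$ vanishes there, the two time derivatives agree.

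Take $\gamma$ from the first part of Lemma~\ref{lem:sat}, and a cell $c$ containing $\theta=(Ex,\delta,u,\gamma)$. By convexity, \eqref{eq:main} holds at $\theta$. Along the solution,
\[
\Gamma(\theta)\eta=0,\qquad |(Ex,u)-\zeta_c|\le\rho_c,\qquad q_{\sigma(j,c)}\le q_j<1,\qquad \cS(y,Ky)\le0 .
\]
Hence $\dot V\le-2\alpha V$. The solution thus stays in the compact set $\{V\le V(x_0)\}\subset\Omega$ and exists for all time. By \eqref{eq:bounds}, $|x(t)|\le\sqrt{\chi/\varepsilon}\,e^{-\alpha t}|x_0|$. If $V(x_0)\le\vartheta$, then \eqref{eq:faces} gives $a_i^\T x(t)\le1-(1-\vartheta)/\varpi_i$. The claims follow.
\end{proof}

\subsection{Necessity and size of the conditions}

For an integer $k\ge2$, the \emph{scheme of level $k$} uses
\[
\alpha=2^{-k^3},\qquad\tau=\alpha^5,\qquad\rho=\alpha^{20},\qquad N=k^5/\tau .
\]

\emph{Cells.} Take the product of the bounding box of $\cZ\times\cD$ with each of the $3^m$ boxes of $\cG$. Cut every edge into the least number of equal parts of length at most $\rho/d$, and keep the resulting boxes that meet $\Theta$. In each cell $c$ choose $\theta_c\in c\cap\Theta$, and set $\zeta_c=\zeta(\theta_c)$ and $\rho_c=\rho$. If $|\zeta_c|\le1/k$, call $c$ \emph{inner} and set $\mu_c=0$. Otherwise call it \emph{outer} and set $\mu_c=k$.

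\emph{Nodes.} A node is a pair $(i,w)$, where $i\in\{*,0,1,\dots,n_e\}$ and $w$ is a word over $\cC$ of length $|w|\le N$. The marked nodes are $j_i=(i,\emptyset)$. Write $cw$ for $w$ with the letter $c$ put in front, and $[cw]$ for the first $N$ letters of $cw$. The successor is given by the first case that applies:
\[
\sigma((i,w),c)=\begin{cases}
(0,\emptyset)&\text{if $i=*$ and $c$ is outer},\\
(i,cw)&\text{if }|w|<N,\\
(*,[cw])&\text{if }i=*,\\
(0,[cw])&\text{otherwise}.
\end{cases}
\]
The scheme does not depend on $K$.

\begin{thm}\label{thm:nec}
There is an absolute constant $b$ with the following property. Let the plant be $\beta$-bounded, let $K$ be $\beta$-stabilizing, and let $k\ge\beta^b$. Then the LMIs \eqref{eq:main}--\eqref{eq:faces} of level $k$ have a solution with
\[
R\succ0,\qquad Q\prec SR^{-1}S^\T,\qquad K=-R^{-1}S^\T,\qquad \cR_K^\beta\subset\Omega\subset\cR_K .
\]
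Their order is at most $n+n_\pi+2m+1$, and their number is at most $(n_e+2)\exp(2^{6k^3})$.
\end{thm}

\begin{proof}
Let $L$ be as in Lemma~\ref{lem:frozen}, and take $b$ large enough that $k\ge4L^2\beta^4$. Below, $O(a)$ denotes a quantity of norm at most $k^{b'}a$, where $b'$ is an absolute constant independent of $b$. Since $k\ge2^b$, we may also assume that $k$ exceeds any given absolute constant. In particular, $O(e^{2k^2})\le1/\alpha$ and $O(e^{-\sqrt k})\le1/2$ for the finitely many $O$-terms that occur. Write $\cA_c=\cA(\theta_c)$ and $\varphi_c(x)=\varphi(\theta_c,x)$.

\emph{Step 1: the storage functions.}
Let $w$ be a word of length at most $N+1$, and let $t_w=\tau|w|$. Let $c(t)$ run through the letters of $w$ from left to right, holding each for a time $\tau$. Define
\[
\dot\xi=\cA_{c(t)}\xi,\quad\xi(0)=x,\qquad
\omega_0(t)=\exp\Big(-\int_0^t\mu_{c(s)}ds\Big),\qquad\omega(t)=e^{2\alpha t}\omega_0(t)\le2 .
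\]
For both kinds of cell, $2\alpha-\mu_c+2L|\zeta_c|\le1/\beta$. So Lemma~\ref{lem:frozen}(a) gives, for every word,
\begin{equation}\label{eq:contr}
\omega(t)|\xi(t)|^2\le\beta^2e^{-t/\beta}|x|^2 .
\end{equation}
Introduce the terminal and running costs
\begin{gather*}
\psi_*(x)=\ell_{*,c}(x)=\alpha^2|x|^2,\qquad\psi_0(x)=|x|^2/k,\\
\psi_i(x)=\psi_0(x)+2+k(a_i^\T x-1)\quad(i\ge1),\\
\ell_{i,c}(x)=(1+\alpha)\mu_c-\alpha^2+\alpha^2|x|^2-\varphi_c(x)/\alpha\quad(i\ne*).
\end{gather*}
Define the quadratic functions
\[
J_{i,w}(x)=\omega(t_w)\psi_i(\xi(t_w))+\int_0^{t_w}\omega(t)\,\ell_{i,c(t)}(\xi(t))\,dt,
\]
and set $q_{*,w}=J_{*,w}$ and $q_{i,w}=J_{i,w}-\alpha$ for $i\ne*$.

\emph{Step 2: conditions \eqref{eq:bounds} and \eqref{eq:faces}.}
For an outer cell and any $x$,
\begin{equation}\label{eq:outer}
k^{-2}\le|\zeta_c|^2\le2\big(\varphi_c(x)+L^2|x|^2\big).
\end{equation}
Thus every cell satisfies $(1+\alpha)\mu_c\le4k^3(\varphi_c+L^2|x|^2)$. As $4k^3\le1/\alpha$, we get the one-sided bound $\ell_{i,c}(x)\le O(1)|x|^2$. Also $\psi_i(x)\le O(1)|x|^2$, because
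\[
2+k(a_i^\T x-1)\le k\beta|x|-1\le k^2\beta^2|x|^2/4 .
\]
In absolute value, all the costs are $O(\alpha^{-1})(1+|x|^2)$. Together with \eqref{eq:contr} and $t_w\le k^5+1$, this gives
\begin{equation}\label{eq:J}
J_{i,w}\le O(1)|x|^2,\qquad|J_{i,w}|=O(\alpha^{-1})(1+|x|^2),\qquad0\le J_{*,w}\le O(\alpha^2)|x|^2 .
\end{equation}
So \eqref{eq:bounds} holds with $\varepsilon=\alpha^2/2$ and some $\chi=O(1)$. Condition \eqref{eq:faces} holds with $\varpi_i=k$, with slack $1-\alpha+|x|^2/k$.

\emph{Step 3: the estimate contains $\cR_K^\beta$.}
We show that
\begin{equation}\label{eq:level}
V\le1-\alpha\quad\text{on }\cR_K^\beta .
\end{equation}
Let $x_0\in\cR_K^\beta$. Nodes with $i=*$ are covered by \eqref{eq:J}, so fix a node $(i,w)$ with $i\ne*$. Let $\xi(0)=x_0$, let $x(\cdot)$ be the solution in Lemma~\ref{lem:frozen}(b), and put $t_1=\min(t_w,k)$ and $\Delta=\xi(t_1)-x(t_1)$. The time $t_1$ is a multiple of $\tau$. If $w'$ is the part of $w$ after $t_1$, then
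\begin{equation}\label{eq:split}
J_{i,w}(x_0)=\int_0^{t_1}\omega\,\ell_{i,c(t)}(\xi)\,dt+\omega(t_1)J_{i,w'}(\xi(t_1)).
\end{equation}

We claim that $J_{i,w'}(\xi(t_1))\le\frac12+O(1)|\Delta|^2$. If $w'$ is empty, then $J_{i,w'}=\psi_i$, and the claim follows from
\[
\psi_0(\xi(t_1))\le\frac{2\beta^4+2|\Delta|^2}{k},\qquad
2+k\big(a_i^\T\xi(t_1)-1\big)\le2-\frac k\beta+k\beta|\Delta|\le\frac{k^2\beta^2|\Delta|^2}{4}.
\]
Otherwise $t_1=k$, and the claim follows from \eqref{eq:J} and $|x(k)|^2\le\beta^4e^{-2k/\beta}\le\beta^4e^{-\sqrt k}$.

On $[0,t_1]$ we have $\omega\ge\omega_0\ge e^{-k^2}$. By Lemma~\ref{lem:frozen}(b) and $2L\le k$, the term of \eqref{eq:split} involving $\Delta$ is at most
\[
O(e^{2k^2})\int_0^{t_1}\omega\,\varphi_{c(t)}(\xi)\,dt\le\frac1\alpha\int_0^{t_1}\omega\,\varphi_{c(t)}(\xi)\,dt .
\]
The penalty in $\ell_{i,c}$ cancels it. By \eqref{eq:contr}, the term $\alpha^2|\xi|^2$ contributes $O(\alpha^2)$. Finally, $\int_0^{t_1}\omega_0\mu_{c(t)}dt=1-\omega_0(t_1)$. Therefore
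\[
J_{i,w}(x_0)\le e^{2\alpha k}\Big[(1+\alpha)\big(1-\omega_0(t_1)\big)+\tfrac12\omega_0(t_1)\Big]+O(\alpha^2)\le1-\tfrac12e^{-k^2}+O(\alpha)\le1 ,
\]
which proves \eqref{eq:level}.

\emph{Step 4: dissipation along the frozen systems.}
Let $j=(i,w)$. Call the pair $(j,c)$ \emph{homogeneous} if $i=*$ and $c$ is inner. Put $\tilde x=x$ for homogeneous pairs and $\tilde x=(x,1)$ for the others. Set $\lambda_{jc}=0$ for homogeneous pairs, $\lambda_{jc}=1/\tau$ if $i=*$ and $c$ is outer, and $\lambda_{jc}=1/\alpha$ if $i\ne*$. We claim that for all $x$,
\begin{equation}\label{eq:D}
D_{jc}(x):=\nabla q_j^\T\cA_cx+2\alpha q_j+\mu_c(1-q_j)+\frac{q_j-q_{\sigma(j,c)}}\tau-\lambda_{jc}\varphi_c\le-\frac{\alpha^2}2|\tilde x|^2 .
\end{equation}

Suppose first that $i=*$ and $c$ is outer. By \eqref{eq:outer}, $|x|^2/(4k)+\varphi_c\ge1/(8k^3L^2)\ge2\alpha$. Hence, by \eqref{eq:J},
\[
q_{0,\emptyset}-q_j+\varphi_c\ge\frac{|x|^2}{2k}+\varphi_c-\alpha\ge\alpha|\tilde x|^2 .
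\]
The first three terms of $D_{jc}$ are $O(1)|\tilde x|^2$. So $D_{jc}\le(O(1)-\alpha^{-4})|\tilde x|^2$, which gives \eqref{eq:D}.

For the other pairs, start from
\[
J_{i,cw}(x)=e^{(2\alpha-\mu_c)\tau}J_{i,w}(e^{\tau\cA_c}x)+\int_0^\tau e^{(2\alpha-\mu_c)t}\ell_{i,c}(e^{t\cA_c}x)\,dt .
\]
Keep $J_{i,w}$ fixed and let the step length on the right vary in $[0,\tau]$. By \eqref{eq:J}, the second derivative with respect to it is $O(\alpha^{-1})|\tilde x|^2$. Since $\tau/\alpha=\alpha^4$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{J_{i,cw}-J_{i,w}}\tau=\nabla J_{i,w}^\T\cA_cx+(2\alpha-\mu_c)J_{i,w}+\ell_{i,c}+O(\alpha^4)|\tilde x|^2 .
\end{equation}
If $|w|<N$, then $J_{\sigma(j,c)}=J_{i,cw}$. If $|w|=N$, then $\sigma(j,c)=(i',[cw])$, where $\psi_{i'}\ge0$ and $i'$ has the same running cost as $i$. Let $c'$ be the last letter of $cw$, and let $T=N\tau=k^5$. By \eqref{eq:J} and \eqref{eq:contr},
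\[
J_{i,cw}-J_{i',[cw]}=\omega(T)\big(J_{i,c'}-\psi_{i'}\big)(\xi(T))\le O(e^{-k^4})|x|^2\le O(\alpha^9)|x|^2 .
\]
In both cases, $(J_{i,cw}-J_{\sigma(j,c)})/\tau\le O(\alpha^4)|x|^2$. Substitute this and \eqref{eq:taylor} into $D_{jc}$. For $i\ne*$ the result is
\[
D_{jc}\le(1+\alpha)\mu_c-2\alpha^2-\varphi_c/\alpha-\ell_{i,c}+O(\alpha^4)|\tilde x|^2=\big(-\alpha^2+O(\alpha^4)\big)|\tilde x|^2 .
\]
For a homogeneous pair it is $D_{jc}\le-\ell_{*,c}+O(\alpha^4)|x|^2$. Both imply \eqref{eq:D}.

\emph{Step 5: the multipliers and the supply rate.}
This step is a quantitative form of Finsler's lemma. With $\kappa=\alpha^{-15}$, set
\begin{equation}\label{eq:QSR}
R=\kappa I,\qquad S=-\kappa K^\T,\qquad Q=\kappa K^\T K-\alpha^4I,\qquad\Xi_{jc}=-\tfrac\kappa2\Gamma(\theta_c)^\T .
\end{equation}
Then $K=-R^{-1}S^\T$, $Q-SR^{-1}S^\T=-\alpha^4I$, and $\cS(y,v)=\kappa|v-Ky|^2-\alpha^4|y|^2$. For a homogeneous pair, \eqref{eq:main} does not involve the last entry of $\eta$, and we delete that entry.

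Define the linear map
\[
G\eta=\big(\Gamma(\theta_c)\eta,\ v-K(C_1x+C_2\pi)\big)=(r_1,r_2,r_3),
\]
where $r_1,r_2$ come from the two block rows of $\Gamma$. Evaluate all matrices at $\theta_c$. Let $\eta_0$ be obtained from $\eta$ by replacing $v,u,\pi$ with
\[
v_0=KCx,\qquad u_0=\diag(\gamma)v_0,\qquad\pi_0=-\Upsilon_2^{-1}(\Upsilon_1x+\Upsilon_3u_0).
\]
Then $|\eta_0|=O(|\tilde x|)$ and $F_{jc}(\theta_c,\eta_0)=D_{jc}(x)$. Since $C_2\Upsilon_2^{-1}\Upsilon_3=0$,
\[
v-v_0=KC_2\Upsilon_2^{-1}r_1+r_3,\quad u-u_0=\diag(\gamma)(v-v_0)+r_2,\quad\pi-\pi_0=\Upsilon_2^{-1}\big(r_1-\Upsilon_3(u-u_0)\big).
\]
So $|\eta-\eta_0|=O(|G\eta|)$. By \eqref{eq:J}, the matrix of $F_{jc}(\theta_c,\cdot)$ is $O(\alpha^{-6})$. Expanding around $\eta_0$ and using \eqref{eq:D} and Young's inequality,
\[
F_{jc}(\theta_c,\eta)\le-\frac{\alpha^2}2|\tilde x|^2+O(\alpha^{-6})\big(|\tilde x||G\eta|+|G\eta|^2\big)\le-\frac{\alpha^2}4|\tilde x|^2+O(\alpha^{-14})|G\eta|^2 .
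\]
Consequently,
\[
F_{jc}(\theta_c,\eta)-\kappa|G\eta|^2\le-\frac{\alpha^2}4\big(|\tilde x|^2+|G\eta|^2\big)\le-\alpha^3|\eta|^2 .
\]

Now let $\theta$ be a vertex of $c$, so that $|\theta-\theta_c|\le\rho$. The left side of \eqref{eq:main} minus its right side differs from $F_{jc}(\theta_c,\eta)-\kappa|G\eta|^2$ by three terms. Moving from $\theta_c$ to $\theta$ contributes $O(\kappa\rho)|\eta|^2=O(\alpha^5)|\eta|^2$. The supply rate contributes $\alpha^4|C_1x+C_2\pi|^2=O(\alpha^4)|\eta|^2$. The term $\lambda_{jc}\rho^2$ is zero for homogeneous pairs and at most $\alpha^{35}|\eta|^2$ for the others. Hence \eqref{eq:main} holds with slack at least $\alpha^4|\eta|^2$. Theorem~\ref{thm:suff} now gives $\Omega\subset\cR_K$.

\emph{Step 6: counting.}
No LMI has order larger than the length of $\eta$. There are at most $3^m\lceil2\beta d/\rho\rceil^d$ cells, each with at most $2^d$ vertices, so $\ln(2^d|\cC|)=O(1)$. Also $|\cJ|\le(n_e+2)(N+1)|\cC|^N$ and $N=O(2^{5k^3})$. The stated bound follows.
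\end{proof}

\begin{cor}\label{cor:exact}
A gain $K$ is stabilizing if and only if \eqref{eq:gain} and \eqref{eq:main}--\eqref{eq:faces} are feasible at some level. In that case every compact subset of $\cR_K$ lies in some $\cR_K^\beta$, and hence in the set $\Omega$ of some solution at every sufficiently high level.
\end{cor}
\begin{proof}
The equivalence combines Theorems~\ref{thm:suff} and~\ref{thm:nec}. By Theorem~\ref{thm:nec}, each point of $\cR_K$ belongs to an open set $\{V<\vartheta\}$ with $\vartheta<1$, for some solution. By Theorem~\ref{thm:suff}, this set lies in some $\cR_K^\beta$. Take a finite subcover and apply Theorem~\ref{thm:nec} again.
\end{proof}

\begin{remark}
Theorem~1 of \cite{source} yields a gain and a function $x^\T Px$ that decays exponentially on $\{x^\T Px\le1\}\subset\cX$. That gain is stabilizing, and the open ellipsoid lies in $\cR_K$. Corollary~\ref{cor:exact} therefore recovers the gain and every compact subset of the open ellipsoid. The dissipation LMI of \cite{source} has order $n+n_\pi+2m$, one less than \eqref{eq:main}.
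\end{remark}

\subsection{A global design procedure}

The iterations of \cite{source} improve their objective monotonically, but they are not guaranteed to find a gain when one exists. Here the supply rate \eqref{eq:QSR} certifies a whole ball of gains, so a finite search suffices. Let $\cE=\{x:x^\T P_0x\le1\}$ with $P_0\succ0$. The inclusion $\cE\subset\Omega$ follows from
\begin{equation}\label{eq:incl}
q_j(x)+\varsigma_j(1-x^\T P_0x)<1,\qquad\varsigma_j\ge0\qquad(j\in\cJ),
\end{equation}
where the first inequality is read as a strict LMI.

\begin{algo}\label{alg}
The inputs are a level $k$ and an ellipsoid $\cE$.
\begin{enumerate}
\item Build the scheme of level $k$.
\item For each $K$ with entries in $\rho\mathbb Z\cap[-k,k]$, test the LMIs \eqref{eq:gain}, \eqref{eq:main}--\eqref{eq:faces} and \eqref{eq:incl}.
\item Return $K$ and $\Omega$ from the first feasible test, or report failure if there is none.
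\end{enumerate}
\end{algo}

\begin{thm}\label{thm:design}
Any gain returned by Algorithm~\ref{alg} is stabilizing and satisfies $\cE\subset\Omega\subset\cR_K$. Suppose moreover that the plant is $\beta$-bounded, $p\le\beta$, $\beta^{-2}I\preceq P_0\preceq\beta^2I$ and $k\ge\beta^b$.
\begin{enumerate}
\item[(a)] If some $K^\circ$ with $\|K^\circ\|\le\beta$ satisfies $\cE\subset\cR_{K^\circ}^\beta$, the algorithm returns a gain.
\item[(b)] For data with rational entries and $k=\lceil\beta^b\rceil$, the algorithm can be implemented, with these guarantees, in time $\Phi(\beta)M^{b''}$. Here $M$ is the bit length of the data, $\Phi$ depends only on $\beta$, and $b''$ is an absolute constant.
\end{enumerate}
\end{thm}
\begin{proof}
The first statement follows from Theorem~\ref{thm:suff} and \eqref{eq:incl}.

(a) The ellipsoid contains the ball of radius $1/\beta$, so $K^\circ$ is $\beta$-stabilizing. Take the solution constructed for $K^\circ$ in the proof of Theorem~\ref{thm:nec}. The nearest grid point $K$ satisfies $\|K-K^\circ\|\le\beta\rho\le\alpha^{10}$. By \eqref{eq:QSR}, $\cS(y,Ky)\le(\alpha^5-\alpha^4)|y|^2$, so \eqref{eq:gain} holds for $K$.

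By \eqref{eq:level}, $q_j\le1-\alpha$ on $\cE$. The S-lemma \cite{boyd} states that a quadratic function which is nonpositive on $\{q\ge0\}$, where $q$ is quadratic and positive somewhere, becomes nonpositive everywhere after adding a suitable nonnegative multiple of $q$. So there is $\varsigma\ge0$ with $q_j+\varsigma(1-x^\T P_0x)\le1-\alpha$ for all $x$. Setting $x=0$ shows that $\varsigma=O(\alpha^{-1})$. With $\varsigma_j=\varsigma+\alpha/2$, inequality \eqref{eq:incl} holds with slack at least $\frac\alpha2(1+x^\T P_0x)$.

(b) The cells and rational points $\theta_c$ are found by linear programming. The number of tests is bounded in terms of $\beta$. By Theorem~\ref{thm:nec}, each test has size at most a function of $\beta$ times a fixed polynomial in $M$.

Restrict the $q_{*,w}$ to be quadratic forms. For homogeneous pairs, set $\lambda_{jc}$ and the last row of $\Xi_{jc}$ to zero. Delete the rows and columns of the LMIs that then vanish identically. The solution in (a) obeys these restrictions. After $\chi$ is increased by one, each of its variables has norm at most $\alpha^{-16}$. By the slacks found above, it satisfies every remaining constraint, including the sign constraints, with margin at least $\alpha^5$.

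Impose all these constraints with margin $\alpha^6$, and bound all entries by $\alpha^{-17}$. For the grid point $K$ of (a), the resulting convex set contains a ball of known radius, whose bit length is polynomial in the size of the test. Symmetric Gaussian elimination gives an exact polynomial-time separation oracle. With such an oracle, the ellipsoid method \cite[Ch.~3]{gls} either finds a point of a bounded convex set or concludes that it contains no ball of the given radius, in polynomial time. Use this as the test. Every point found is feasible, and the test succeeds at $K$.
\end{proof}

\begin{cor}\label{cor:opt}
Suppose that a stabilizing gain exists. Let $t^\star$ be the supremum of the $t>0$ such that $t\cE\subset\cR_K$ for some stabilizing $K$. Let $t_k$ be the supremum of the $t>0$ for which Algorithm~\ref{alg} succeeds on $t\cE$ at level $k$, with $t_k=0$ if there is none. Then $t_k\le t^\star$ and $t_k\to t^\star$.
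\end{cor}
\begin{proof}
The inequality follows from the first statement of Theorem~\ref{thm:design}. If $0<t<t^\star$, Corollary~\ref{cor:exact} gives $K$ and $\beta$ with $t\cE\subset\cR_K^\beta$. After increasing $\beta$, Theorem~\ref{thm:design}(a) gives $t_k\ge t$ for all large $k$.
\end{proof}

Corollaries~\ref{cor:exact} and~\ref{cor:opt} solve Problem~\ref{prob}, the optimum being reached in the limit.

\section{Examples}\label{sec:ex}

\subsection{Example 1 -- Size of the estimate}
Let $\dot x=x^2+\sat(v)$, $y=x$, $\bar u=1$ and $\cX=[-a,2]$ with $a>1$. For every gain, $\dot x\ge0$ when $x\ge1$. An estimate from \cite{source} is centered at the origin, so its length is at most $2$. For $K=-1$, we have $\dot x=x(x-1)$ on $[-1,1]$ and $\dot x=x^2+1$ for $x<-1$, so $\cR_K=(-a,1)$. By Corollary~\ref{cor:exact}, the certified length approaches $a+1$. The ratio between the two estimates is unbounded in $a$.

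\subsection{Example 2 -- Feasibility}
Call the state of Example~1 $x_1$, keep $y=x_1$, and append
\[
\dot x_2=-\delta_1x_2+\delta_2x_3,\qquad\dot x_3=\delta_3x_2-\delta_4x_3,
\]
with $\delta_1,\delta_4\in[\frac14,1]$, $|\delta_2|\le0.9\delta_1$, $|\delta_3|\le0.9\delta_4$ and constraints $|x_2|,|x_3|\le1$. The function $\max(|x_2|,|x_3|)$ decays at rate at least $1/40$. So $K=-1$ is stabilizing, and the present conditions are feasible.

A quadratic Lyapunov function, for any gain, would restrict to one on the invariant plane $x_1=0$. The planar family is invariant under sign changes and under the exchange of $x_2$ and $x_3$. By averaging, $x_2^2+x_3^2$ would then be a Lyapunov function. But at $\delta=(1,0.9,0.225,0.25)$, the planar matrix plus its transpose has determinant $1-1.125^2<0$. The conditions of \cite{source} are therefore infeasible for every DAR and every state polytope.

\subsection{Example 3 -- Arbitrary dimension}
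Let $x=(x_1,x')$ with $x'\in\reals^{n-1}$, $y=x_1$, $\bar u=1$, $|\delta|\le\frac14$, $\cX=\{|x_1|\le2\}$, and
\[
\dot x_1=x_1^2+b_1^\T x'+\sat(v),\qquad\dot x'=(H_0+x_1H_1+\delta H_2)x'+b_2x_1 .
\]
Assume $H_0+H_0^\T\preceq-2I$, $\|H_0\|\le2$, $\|H_1\|,\|H_2\|\le1$ and $|b_1|,|b_2|\le\frac14$. The matrices $H_1,H_2$ may be dense and of full rank, yet $r=l=m=p=1$ and no $\pi$ is needed. For $K=-1$ and $|x|\le\frac14$,
\[
x^\T\dot x\le-\tfrac34x_1^2+\tfrac12|x_1||x'|-\tfrac12|x'|^2\le-\tfrac14|x|^2 .
\]
So for every $n$ and every $\beta\ge5$, the plant is $\beta$-bounded and $K$ is $\beta$-stabilizing. For each such $\beta$, one scheme certifies $\cR_K^\beta$ for all these plants in all dimensions, with LMIs of order at most $n+3$.

\section{Conclusion}\label{sec:con}

The dissipativity approach to SOF design for uncertain saturated rational systems can be made lossless for exponential stabilization, both in the gain and in the region of uniform attraction. The LMIs grow by one row. At a fixed $\beta$ and a fixed number of state constraints, their number does not depend on the state dimension. Global design at that margin takes polynomial time when the number of outputs is bounded too.

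The bound on the number of LMIs is doubly exponential in a power of $\beta$, and we do not know whether this is necessary. Since Theorem~\ref{thm:suff} holds for every scheme, choosing a few cells and nodes adaptively is a natural next step. Equilibria that are asymptotically but not exponentially stable are not covered.

\end{document}
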